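# Feature Learning Ends Benign Overfitting at Forty-Five Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the minimum-norm interpolator on a wide layer of random ReLU features fits label noise at vanishing cost. Spectral stability results suggest that a low-rank change of the weights, such as feature learning produces, should preserve this. We show that for the true risk it need not, and we locate the transition exactly. For Gaussian inputs and polynomial sample sizes, one number decides the outcome: the alignment $\gamma$ of the neurons with the learned subspace. Overfitting is benign if $\gamma<1$ and is not benign if $\gamma>1$. With one learned direction, the transition occurs when the last neuron comes within $45^\circ$ of it. The covariance spectrum predicts benign overfitting on both sides. For random-sign output weights and sample sizes between linear and quadratic in the dimension, the variance converges to
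$$\sigma^2(\gamma-1)_+\Big(\frac12+\frac1\pi\arcsin\frac{\gamma}{1+\gamma}\Big).$$
Gradient descent can cross the threshold in one large step or in many small ones. The cause is that learning makes the implicit ridge depend on the input, so that a vanishing fraction of the sample takes control of the predictor.

## 1 Introduction

For Gaussian features, the covariance spectrum determines whether interpolating noise is harmless (Bartlett et al., 2020). Laitinen Imanov, Turhan and Jafarli (2026) showed that the spectral prediction is stable under transport of log-eigenvalues. In particular, a covariance update of rank $k$ moves their variance functional by at most $3k/n$, whatever its size. Their main application is feature learning, where a gradient step changes the first-layer weights by a matrix of rank essentially one (Ba et al., 2022).

Two gaps separate that theory from a trained network. A low-rank change of the weights is not a low-rank change of the feature covariance. Moreover, learned features are not Gaussian, and at the largest step size those authors observe that the simulated variance departs from the spectral prediction. The question behind their application therefore remains:

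> *Does benign overfitting survive feature learning, and if not, when is it lost?*

We answer it for wide ReLU layers. Our results concern the actual random variance of the interpolator.

**Contributions.**

1. **An input-dependent ridge (Section 3).** Learning gives each training point its own implicit ridge. The inverse ridges have a power-law tail of index $1/\gamma$.
2. **A sharp transition (Theorem 1).** For any fixed number of learned directions, the variance vanishes if $\gamma<1$ and stays bounded below if $\gamma>1$. The spectral variance functional tends to zero in both cases.
3. **The exact cost (Theorem 2).** With one learned direction, the linear part of the interpolator alone has variance $(\gamma-1)/2$. For random-sign updates we find the limit of the whole variance.
4. **Training dynamics (Corollary 1).** One gradient step has an explicit critical learning rate. For a linear target we compute the limiting excess risk along the entire gradient descent path. In the basic example it rises from $0$ to about $2.39\,\sigma^2$.

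## 2 Setting and background

Fix $k\ge1$ and $\alpha>1$, and let $d\to\infty$. We observe $n=\lfloor d^\alpha\rfloor$ independent pairs
$$x_i=(z_i,\bar x_i)\sim\mathcal N(0,I_{k+d}),\qquad y_i=f^\star(x_i)+\xi_i .$$
Here $z_i\in\mathbb R^k$ holds the coordinates in the learned subspace. The noise is independent, centred, and has variance $\sigma^2$.

An infinitely wide layer is a random vector $w\in\mathbb R^{k+d}$, independent of this sample. A readout $\theta$ defines
$$f_\theta(x)=\mathbb E_w[\theta(w)\langle w,x\rangle_+],\qquad \|\theta\|^2=\mathbb E_w\theta(w)^2 .$$
The kernel is $K(x,x')=\mathbb E_w[\langle w,x\rangle_+\langle w,x'\rangle_+]$, with Gram matrix $\mathbf K$. Let $\hat\theta$ be the interpolating readout of least norm. Averaged over the noise, its excess risk is $\mathcal R=B+\sigma^2V$. The bias $B$ is the squared error on noiseless labels, and
$$V=\mathbb E_x\big|\mathbf K^{-1}(K(x_i,x))_{i\le n}\big|^2 .$$
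Overfitting is *variance-benign* if $V\to0$, and *tempered* if $V$ has a finite positive limit. All limits are in probability, and "w.h.p." means with probability tending to one.

**The learned layer.** Suppose the target depends only on $z$. Population gradient descent from an isotropic initialization then keeps the law of $w$ invariant under rotations of $\bar x$. We treat invariant layers that have a limiting shape.

**Assumption 1.** We have $w=r_d\,(u_d,g)$, where $g$ is uniform on $S^{d-1}$ and independent of $(r_d,u_d)\in\mathbb R_+\times\mathbb R^k$, and $\sup_d\mathbb E|w|^4<\infty$. There are $c>0$ and a coupled pair $(r,u)$, whose law does not depend on $d$, such that
$$|r_d-r|+|u_d-u|\le d^{-c}$$
outside an event of probability $d^{-\omega(1)}$. The pair $(r,u)$ has all moments, $r\ge c$, and $u$ is bounded if $k\ge2$.

The untrained layer has $u=0$.

**Definition 1.** The *alignment* of the layer is
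$$\gamma=\max_{|e|=1}\gamma(e),\qquad \gamma(e)=\operatorname*{ess\,inf}\,\langle u,e\rangle^2 .$$

For $k=1$, $\gamma$ is the squared cotangent of the largest limiting angle between a neuron and the learned axis. Thus $\gamma>1$ means that this angle is below $45^\circ$.

**The spectral prediction.** Let $\lambda_j$ be the eigenvalues of the feature second-moment operator $\Sigma$, and let $\kappa$ solve $\sum_j\lambda_j/(\lambda_j+\kappa)=n$. The functional studied by Laitinen Imanov et al. is
$$v=\frac1n\sum_j\frac{\lambda_j^2}{(\lambda_j+\kappa)^2},$$
and the deterministic equivalent of $V$ is $v/(1-v)$.

## 3 The sample-side picture

The high-degree part of a high-dimensional kernel is almost diagonal on the sample, so it acts as a ridge (Ghorbani et al., 2021). After learning, this ridge depends on $z$. Given $z$, a preactivation is approximately $r(\langle u,z\rangle+G)$ with $G\sim\mathcal N(0,1)$. It contributes a nonlinearity only when $G$ carries it across zero. Accordingly, define
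$$m(b)=\mathbb E(G-b)_+^2,\qquad \Theta(z)=\mathbb E\big[r^2m(|\langle u,z\rangle|)\big],\qquad W_i=\frac1{\Theta(z_i)} .$$

**Proposition 1 (Sample weights).** Under Assumption 1:

(i) W.h.p., $\mathbf K\succeq c\,\mathrm{diag}(1/W_i)$ for a constant $c>0$.

(ii) If $\gamma<1$, then $\mathbb EW_1^{1+\delta}<\infty$ for some $\delta>0$. If $\gamma>0$, then $t\mapsto\mathbb P(W_1>t)$ is regularly varying with index $-1/\gamma$.

One should think of the low-degree part of the interpolator as a least-squares fit with weights $W_i$. For a design $\bar X\in\mathbb R^{n\times d}$ and $W=\mathrm{diag}(W_i)$, such a fit has variance
$$\operatorname{tr}\big[(\bar X^\top W\bar X)^{-2}\bar X^\top W^2\bar X\big].\tag{1}$$
This is also the variance of minimum-norm interpolation with $d$ Gaussian samples and covariance eigenvalues $W_1,\dots,W_n$. Samples and features have exchanged roles. The ordered weights decay like $i^{-\gamma}$, and such a spectrum becomes tempered at $\gamma=1$.

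## 4 The phase transition

**Theorem 1 (The $45^\circ$ law).** Let Assumption 1 hold, and let $\alpha>1$ be a non-integer.

(i) For every $\gamma$, $v\to0$.

(ii) If $\gamma<1$, then w.h.p. $V\le n^{-c}$ for some $c>0$.

(iii) If $\gamma>1$, then w.h.p. $V\ge c$ for some $c>0$. This part also holds for integer $\alpha$.

**Reading the theorem.** Parts (i) and (iii) show that the deterministic equivalent gets the regime wrong. Raising $\alpha$ does not help. The proof of (iii) shows that the noise on the $O(d)$ points of largest weight already produces a constant error, however large $n/d$ is. On those points almost no neuron is near its kink, so the network can fit their labels cheaply only through its linear pieces. The odd part of a ReLU network without biases is linear on all of space, which spreads the error to typical test points.

**Proposition 2 (Bias, ridge and finite width).** Under Assumption 1:

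(a) If $f^\star=f_{\theta^\star}$ with $\|\theta^\star\|^2=o(n/\log^3n)$, then $B\to0$.

(b) Let $\alpha$ be a non-integer and let $\varepsilon>0$ be small enough. If $\mathbf K$ is replaced by $\mathbf K+n^{-\varepsilon}I$, then the variance and the training error on pure noise both vanish, for every $\gamma$.

(c) There is a constant $C$ such that the conclusions on $V$ in Theorems 1 and 2 hold for a layer of $N\ge n^C$ neurons $w_j+\delta_j$. Here the $w_j$ are independent copies of $w$, $\frac1N\sum_j|\delta_j|^2\le n^{-C}$ w.h.p., and the layer is independent of the sample.

By (b), all of the damage is done while removing the last vanishing part of the training error.

## 5 The exact cost of interpolation

**Theorem 2 (Limiting variance).** Let $k=1$ and $\gamma>1$.

(a) Let Assumption 1 hold, with $u$ taking each sign with positive probability, and let $\alpha>1$. Fit pure noise of unit variance. The projection of the interpolator onto the linear functions of $\bar x$ has noise-averaged squared $L^2$ norm converging to $(\gamma-1)/2$. In particular,
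$$V\ge\frac{\gamma-1}{2}-o(1).$$

(b) Let $w=w_0+\sqrt\gamma\,a\beta$, where $w_0$ is uniform on the unit sphere, $a$ is an independent random sign, and $\beta$ is the unit vector of the $z$-axis. If $1<\alpha<2$, then
$$V\to V_\infty(\gamma):=(\gamma-1)_+\Big(\frac12+\frac1\pi\arcsin\frac\gamma{1+\gamma}\Big).$$

By Theorem 1(ii), the formula in (b) also holds for $\gamma<1$. Its first factor is the limit of (1), attained separately by the extreme points on each side of $z=0$. Its second factor equals $2\mathbb E\,\Phi(\sqrt\gamma G)^2$, where $\Phi$ is the normal distribution function. It measures how strongly these two fits act on a typical input.

## 6 Gradient descent crosses the threshold

Take $k=1$ and the mean-field network $f(x)=\mathbb E[a\langle w,x\rangle_+]$. Initially $w$ is uniform on the unit sphere. The output weight $a$ is independent and symmetric, has all moments, and satisfies $\mathbb Ea^2=1$. We train the first layer by
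$$w\leftarrow w+\eta\,a\,\mathbb E_{x}\big[(f^\star(x)-f(x))\,\mathbf 1\{\langle w,x\rangle>0\}\,x\big],$$
and then refit the readout by interpolation.

**Corollary 1.**

(a) *One step.* Let $f^\star$ be a fixed centred function of $z$ with polynomial growth. Put $\mu=\mathbb E[zf^\star]$ and $a_0=\operatorname{ess\,inf}|a|$, and let $\alpha$ be a non-integer. After one step, $\gamma=(\eta\mu a_0/2)^2$. Hence $V\to0$ if $\eta|\mu|a_0<2$, and $V\ge(\gamma-1)/2-o(1)$ if $\eta|\mu|a_0>2$.

(b) *The whole path.* Let $f^\star=\mu z$, $a=\pm1$, $0<\eta<8$ and $1<\alpha<2$. For $t\in\{0,1,\dots,\infty\}$ put
$$\gamma_t=4\mu^2\big(1-(1-\eta/4)^t\big)^2 .$$
If $\gamma_t\ne1$, the excess risk after $t$ steps satisfies $\mathcal R\to\sigma^2V_\infty(\gamma_t)$.

For $\mu=1$, the interpolator in (b) is consistent on the untrained features. On the fully trained features its excess risk tends to $V_\infty(4)\sigma^2\approx2.39\,\sigma^2$, however small the step size.

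Part (a) separates two common initializations. Random signs have critical learning rate $2/|\mu|$. Gaussian output weights have $a_0=0$ and remain variance-benign at every fixed learning rate. By Proposition 2(c), part (a) also holds for a finite network trained on an independent batch, if the width and batch size are large enough powers of $n$.

## 7 Related work

**Benign overfitting and spectra.** The linear theory is due to Bartlett et al. (2020). Mallinar et al. (2022) introduced the term *tempered* and derived the variance $\gamma-1$ for eigenvalues $i^{-\gamma}$ under a Gaussian ansatz. Cheng and Montanari (2024) treat such spectra rigorously. Lemma 4 is the transposed form of that computation and uses the standard leave-one-out method. Barzilai and Shamir (2026) give recent sufficient conditions for benign overfitting beyond Gaussian designs.

**Implicit ridges and weights.** The harmonic decomposition, and benignity of isotropic kernels at non-integer $\alpha$, come from Ghorbani et al. (2021) and Mei et al. (2022). There the implicit ridge is asymptotically the same for all points. The closest precursor of our mechanism is Shamir (2022). For a fixed-dimensional head and a nearly orthogonal tail, he showed that interpolation approaches least squares weighted by the inverse squared tail norms. His weights are bounded, and their effect is a bias under misspecification. Here learning creates weights of infinite mean, the head has growing dimension, and the effect is a phase transition in the variance.

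**Feature learning.** The one-step model goes back to Ba et al. (2022) and Damian et al. (2022). Cui et al. (2024) and Dandi et al. (2025) compute the risk of ridge readouts after a large step, in the proportional regime, by conditioning on the learned coordinate. We condition in the same way. Lobo et al. (2026) study how the step reshapes the kernel and its spectrum. To our knowledge, no earlier work identifies a critical amount of feature learning for exact interpolation. The parity property of ReLU networks without biases is well known (Basri et al., 2019), as are their linear dynamics on symmetric data (Zhang et al., 2025).

## 8 Discussion and limitations

For learned features, benign overfitting depends on the distribution of the sample weights as well as on the eigenvalues. A certificate based on the covariance alone can therefore miss its loss. The results also give two remedies. One is a vanishing ridge. The other is to leave any fixed positive fraction of the neurons untrained, which forces $\gamma=0$.

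**Limitations.** (1) We do not treat the critical case $\gamma=1$. (2) For $\gamma>1$, a matching upper bound on the whole variance is proved only in the setting of Theorem 2(b). (3) The threshold reflects the Gaussian tail of $z$, and the lower bounds use the absence of bias terms. (4) The layer is independent of the interpolated sample and is infinitely or polynomially wide. In particular, we do not explain the finite-width $\tanh$ experiment of Laitinen Imanov et al. (5) The results are asymptotic, and we report no simulations.

## Appendix A. Proofs

Constants may depend on $k$, $\alpha$ and the quantities in Assumption 1. Statements about the sample hold w.h.p. Unless stated otherwise, $\hat\theta$ interpolates pure noise $\xi$ of unit variance, so that $V=\mathbb E_\xi\|f_{\hat\theta}\|_{L^2}^2$.

### A.1 The harmonic expansion

Write $\bar x=s\sqrt d\,\omega$ with $|\omega|=1$, and put $\zeta=z/s$ and $T=\sqrt d\langle g,\omega\rangle$. Let $Q_j$ be the orthonormal polynomials for the law of $T$, and let $h_j(b)=\mathbb E[(T+b)_+Q_j(T)]$. Then
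$$\langle w,x\rangle_+=\sum_{j\ge0}\psi_j(x)Q_j(T),\qquad \psi_j(x)=r_d\,s\,h_j(\langle u_d,\zeta\rangle).$$
The degrees are orthogonal. Degree $j$ has kernel $\mathbb E[\psi_j(x)\psi_j(x')]\,P_j(\langle\omega,\omega'\rangle)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. The dimension $B_j$ of the harmonics of degree $j$ increases with $j$, and $B_j\asymp d^j$ for fixed $j$. Also $0\le h_1\le1$.

Laplace's formula reads $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,Y)^j$, where $Y$ is a coordinate of a uniform point of $S^{d-2}$. It gives
$$|P_j(t)|\le C_L(t^2+1/d)^{L/2}\qquad(j\ge L).\tag{2}$$
We work on the event that $|z_i|^2\le3\log n$, and that $|s_i-1|$ and $|\langle\omega_i,\omega_l\rangle|$, $i\neq l$, are at most $\log n/\sqrt d$.

The density of $T$ is $1+o(1)$ times the normal density on $|t|\le d^{1/5}$, and $\mathbb P(T>t)\le e^{-t^2/2}$. Hence $m_d(b):=\mathbb E(T-b)_+^2=(1+o(1))m(b)$ uniformly for $0\le b\le2\log n$. Moreover $m(b)\asymp(1+b)^{-3}e^{-b^2/2}$, and $-m'(b)/m(b)\sim b$ as $b\to\infty$. Two applications of Cauchy–Schwarz give
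$$\big(\mathbb E[(T-b)_+Q_j(T)]\big)^2\le C_je^{-b^2/4}m_d(b)\qquad(b\ge0).\tag{3}$$

We also use Schur's inequality: $\|A\circ M\|\le\max_iA_{ii}\,\|M\|$ when $A\succeq0$.

We set to zero the features of the exceptional neurons in Assumption 1. Section A.2 shows that $\|\mathbf K^{-1}\|\le n^C$ for the truncated layer, and hence for the original one. The truncation therefore changes $\hat\theta$ and $f_{\hat\theta}$ by $n^{-\omega(1)}$ in mean square, and $\Sigma$ by $n^{-\omega(1)}$ in trace norm.

### A.2 Proof of Proposition 1

For each $\varepsilon>0$ and all $z=|z|e$,
$$c_\varepsilon e^{-(\gamma(e)+\varepsilon)|z|^2/2}\le\Theta(z)\le Ce^{-\gamma(e)|z|^2/2}.\tag{4}$$
The upper bound is immediate. For the lower bound, restrict to the event $\langle u,e\rangle^2\le\gamma(e)+\varepsilon/2$. Its probability is bounded below uniformly in $e$, by compactness of the support when $k\ge2$. In particular, $c\le W_i\le n^C$.

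*(ii).* The moment bound follows from (4). Now let $\gamma>0$, and put $H_e(y)=-\log\Theta(\sqrt{2y}\,e)$. With $b=\sqrt{2y}\,|\langle u,e\rangle|$, the derivative $H_e'(y)$ is the mean of
$$\langle u,e\rangle^2\,\frac{-m'(b)}{b\,m(b)}$$
under the law tilted by $r^2m(b)$. By (4), the event $\langle u,e\rangle^2>\gamma(e)+2\varepsilon$ contributes an exponentially small amount. So $H_e'(y)\to\gamma(e)$ as $y\to\infty$, uniformly on $\{\gamma(e)\ge\gamma/2\}$.

The derivative of $-\log\mathbb P(|z|^2/2>y)$ tends to one. Consequently, for fixed $\lambda>0$ and uniformly on the same set,
$$\frac{\mathbb P(W_1>\lambda t\mid e)}{\mathbb P(W_1>t\mid e)}\to\lambda^{-1/\gamma(e)}\qquad(t\to\infty).$$
By (4) and continuity of $\gamma(\cdot)$, directions with $\gamma(e)<\gamma-\delta$ contribute a vanishing fraction of $\mathbb P(W_1>t)$. Regular variation follows.

*(i).* Fix an integer $L>2\alpha$, and let $\mathbf K^{\rm hi}\preceq\mathbf K$ be the Gram matrix of the degrees above $L$. By (2), its off-diagonal correlations are $o(1/n)$. Thus, in the positive semidefinite order,
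$$\mathbf K^{\rm hi}=(1+o(1))\operatorname{diag}(\mathbf K^{\rm hi}).\tag{5}$$

For $j\ge2$, the coefficients of $(T+b)_+$ and $(T-|b|)_+$ agree up to sign. We claim that $\sum_{j>L}h_j(b)^2\ge c\,m_d(|b|)$. For $|b|$ above a large constant this follows from (3). On a bounded interval, the left side converges uniformly to its Gaussian counterpart. That is positive because $(G+b)_+$ is not a polynomial.

Finally,
$$s_i^2\,\mathbb E\big[r_d^2m_d(|\langle u_d,\zeta_i\rangle|)\big]=(1+o(1))\Theta(z_i).\tag{6}$$
Indeed, where $|\langle u,z_i\rangle|\le\log n$, the ratio of the integrands tends uniformly to one. The rest contributes $n^{-\omega(1)}$, whereas $\Theta(z_i)\ge n^{-C}$. Hence $\mathbf K^{\rm hi}_{ii}\ge c/W_i$. ∎

### A.3 Proofs of Theorem 1(i), (ii) and Proposition 2

**Lemma 1.** If $\alpha$ is a non-integer, there is $c>0$ such that $\Sigma$ has at most $n^{1-c}$ eigenvalues above $n^{-1-c}$, and the remaining eigenvalues sum to at least $c$.

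*Proof.* By rotation invariance, $\Sigma$ is the direct sum of the operators $B_j^{-1}C_j\otimes I_{B_j}$, where $C_j=\mathbb E_x[\psi_j(x)\otimes\psi_j(x)]$ and $\sum_j\operatorname{tr}C_j=O(1)$. The degrees $j>\alpha$ have eigenvalues $O(d^{-\lceil\alpha\rceil})$. Their total trace is bounded below, by Section A.2.

Let $j<\alpha$. The function $h_j''(-b)$ is $Q_j(b)$ times the density of $T$. So each derivative of $h_j$ of fixed positive order is bounded, uniformly in large $d$. Since $(r,u)$ has all moments, the same holds for the $L^2$-valued map $\zeta\mapsto r_dh_j(\langle u_d,\zeta\rangle)$.

Cut $\{|\zeta|\le\log n\}$ into cells of side $n^{-\varepsilon}$ and use Taylor's formula of order $\lceil3/\varepsilon\rceil$ on each. This places $\psi_j(x)$ within mean square distance $n^{-2}$ of a fixed subspace of dimension at most $n^{2k\varepsilon}$. The degrees $j<\alpha$ therefore supply $O(n^{2k\varepsilon}d^{\lfloor\alpha\rfloor})$ eigenvalues above $n^{-2}$. Take $\varepsilon$ small. ∎

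**Lemma 2.** With $\Lambda_n=C\log^3n$, w.h.p. every $\theta$ satisfies
$$\|f_\theta\|_{L^2}^2\le\frac{\Lambda_n}n\Big(\sum_if_\theta(x_i)^2+\|\theta\|^2\Big).$$

*Proof.* For independent, identically distributed features of squared norm at most $M$, the empirical second moment $\hat\Sigma$ satisfies $\Sigma\preceq4(\hat\Sigma+CMn^{-1}\log n\,I)$ with probability at least $1-1/n$ (Rudi et al., 2015, Lemma 5). Apply this to the features truncated at $K(x,x)\le\log^2n$. Since $K(x,x)\lesssim|z|^2+s^2$, the truncation affects no sample point w.h.p. and changes $\Sigma$ by $n^{-\omega(1)}$. ∎

*Theorem 1(i).* Lemma 1 gives $n\ge c/(n^{-1-c}+\kappa)$, so $\kappa\gtrsim1/n$. Therefore $v\le n^{-c}+n^{-1-c}/\kappa\to0$.

*Theorem 1(ii) and Proposition 2(b).* Let $(\mu_j,e_j)_{j\le n}$ be the nonzero eigenpairs of $n\hat\Sigma$. The $\mu_j$ are the eigenvalues of $\mathbf K$. With ridge $\rho\ge0$, the variance is at most
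$$\sum_j\frac{\langle e_j,\Sigma e_j\rangle}{\mu_j+\rho}.$$
Put $t=n^{-\varepsilon}$ with $\varepsilon<c$. Lemma 1 gives a spectral splitting $\Sigma=\Sigma_1+\Sigma_2$ with $\operatorname{rank}\Sigma_1\le n^{1-c}$ and $\|\Sigma_2\|\le n^{-1-c}$.

If $\mu_j+\rho\ge t$, then $(\mu_j+\rho)^{-1}\le2t^{-1}(\mu_j+1)^{-1}$. By Lemma 2, these terms contribute at most
$$\frac2t\operatorname{tr}\big[\Sigma_1(n\hat\Sigma+I)^{-1}\big]+\frac{n\|\Sigma_2\|}t\le\frac{(2\Lambda_n+1)n^{-c}}t .$$
For $\rho=t$ there are no other terms. The training error is then $\frac1n\sum_j\rho^2/(\mu_j+\rho)^2$. By Proposition 1(i), this is at most $\frac1n\sum_i\min(1,C\rho W_i)\to0$. This proves Proposition 2(b).

Now let $\rho=0$ and $\gamma<1$. By Lemma 2 and Proposition 1, the terms with $\mu_j<t$ contribute at most
$$\frac{2\Lambda_n}n\sum_{\mu_j<t}\mu_j^{-1}\lesssim\Lambda_nt^\delta\cdot\frac1n\sum_iW_i^{1+\delta}=O(\Lambda_nt^\delta).$$
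This proves Theorem 1(ii).

*Proposition 2(a).* On noiseless labels, $\hat\theta-\theta^\star$ has norm at most $\|\theta^\star\|$, and its function vanishes on the sample. Apply Lemma 2.

*Proposition 2(c).* By Chebyshev's inequality and the Lipschitz property of ReLU, the finite-width kernel is w.h.p. within $n^{-C/3}$ of $K$ in $L^2(x,x')$. For large $C$, Markov's inequality shows that $\mathbf K$ changes by at most $n^{-C/4}$ in norm, and so does $(K(x_i,\cdot))_i$ in $L^2$. Since $\|\mathbf K^{-1}\|$ is bounded by a fixed power of $n$, $\sqrt V$ changes by $O(1/n)$ when $C$ is large enough. ∎

### A.4 The extreme points

In Sections A.4–A.7, $\gamma>1$. Choose $W_*$ with $n\mathbb P(W_1>W_*)\sim d$, so that $\log W_*\sim\gamma\log(n/d)$. Put
$$\mathcal E_t=\{i:W_i>tW_*\},\qquad \mathcal E=\mathcal E_{1/\log n},\qquad |y|_W^2=\sum_{i\in\mathcal E}W_iy_i^2 .$$
For fixed $t>0$, regular variation, Karamata's theorem (Bingham et al., 1987) and Chebyshev's inequality give
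$$\frac{|\mathcal E_t|}d\to t^{-1/\gamma},\qquad\frac1{dW_*}\sum_{i\notin\mathcal E_t}W_i\to\frac{t^{1-1/\gamma}}{\gamma-1}.\tag{7}$$
In particular $\sum_{i\notin\mathcal E}W_i=o(dW_*)$. Potter's bounds give $|\mathcal E|\le d\log n$. For an index set $I$ determined by the $z_i$, the standard bound on the norm of a Gaussian matrix gives
$$\Big\|\sum_{i\in I}W_i\bar x_i\bar x_i^\top\Big\|\lesssim\sum_{i\in I}W_i+d\max_{i\in I}W_i .\tag{8}$$

By (4), every $i\in\mathcal E$ satisfies $\gamma(e_i)|z_i|^2\ge c\log n$, where $e_i=z_i/|z_i|$. Hence $\gamma(e_i)\ge c/3$. Call the event $A_i=\{\langle u,z_i\rangle>0\}$ the *activation pattern* of $i$. Patterns are locally constant on the compact set $\{\gamma(e)\ge c/3\}$, so they belong to a fixed finite family.

Let $\bar w=r_dg$. For an event $A$ depending on $u$, define
$$c_A(\theta)=\mathbb E[\theta\,\bar w\,\mathbf 1_A],\qquad \theta_{b,A}=\frac{d\,\langle b,\bar w\rangle\mathbf 1_A}{\mathbb E[r_d^2\mathbf 1_A]}\quad(b\in\mathbb R^d).$$
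For a fixed $A$ of positive probability, $\theta_{b,A}$ has pure degree one. Using $0\le h_1\le1$, we get
$$c_A(\theta_{b,A})=b,\qquad\|\theta_{b,A}\|^2\lesssim d|b|^2,\qquad|f_{\theta_{b,A}}(x)|\le|\langle b,\bar x\rangle|.\tag{9}$$

**Lemma 3.** For $i\in\mathcal E$ let $\Delta_i(\theta)=f_\theta(x_i)-\langle c_{A_i}(\theta),\bar x_i\rangle$. There is a subspace $\mathcal N\subset\mathbb R^{\mathcal E}$ of dimension $o(d)$, determined by the $(z_i,s_i)$, for which the following hold w.h.p.

(a) Every $\theta$ satisfies $\min_{y\in\mathcal N}|\Delta(\theta)-y|_W^2\le(1+o(1))\|\theta\|^2$. If $\theta$ has pure degree one, then $|\Delta(\theta)|_W\le\|\theta\|$. Also, $\mathbf K^{\rm hi}_{ii}=(1+o(1))/W_i$ on $\mathcal E$.

(b) Let $I\subset\mathcal E_t$ be determined by the $z_i$, with $|I|\ge C_0d$ for a large absolute constant $C_0$. Then, for all $b\in\mathbb R^d$ and $y\in\mathcal N$,
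$$\sum_{i\in I}W_i(\langle b,\bar x_i\rangle-y_i)^2\ge t\,dW_*|b|^2 .$$

*Proof.* (a) Write $\langle w,x_i\rangle_+=\mathbf 1_{A_i}\langle w,x_i\rangle+R_i$. Then
$$R_i=r_ds_i\big(\mp T-|\langle u_d,\zeta_i\rangle|\big)_+,$$
with the minus sign on $A_i$. Let $G^{(j)}$ be the Gram matrix of the degree-$j$ parts of $W_i^{1/2}R_i$. Since $\langle u_d,\zeta_i\rangle^2\gtrsim\log n$, (3) and (6) show that $G^{(j)}_{ii}\le n^{-c}$ for $j\le L$. This gives the claim on $\mathbf K^{\rm hi}_{ii}$. By (5), it also gives $\sum_{j>L}G^{(j)}=I+o(1)$ in operator norm.

For $1\le j\le L$, the matrix $(P_j(\langle\omega_i,\omega_l\rangle))_{i,l\in\mathcal E}$ has norm $O(\log^3n)$. For $j=1$ this is the Gaussian norm bound, and for $j\ge2$ it follows from (2) by summing rows. Schur's inequality gives $\|G^{(j)}\|=o(1)$.

The matrix $G^{(0)}$ depends only on the $(z_i,s_i)$ and has trace at most $n^{-c}d\log n$. Its eigenvalues above $n^{-c/2}$ thus span a space $\mathcal N_0$ of dimension $o(d)$. Let $\mathcal N$ be spanned by $W^{-1/2}\mathcal N_0$ and by the coordinates of $(z_i)_i$ restricted to each pattern. Up to a combination of the latter vectors, $\Delta_i(\theta)=\mathbb E[\theta R_i]$. This proves the first claim. For $\theta$ of pure degree one the identity is exact and only $G^{(1)}$ enters, which proves the second.

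(b) Condition on the $(z_i,s_i)$. The vectors $\bar x_i/s_i$ are independent, isotropic and sub-Gaussian. So the matrix $\bar X_I$ has smallest singular value at least $(1-o(1))(\sqrt{|I|}-C\sqrt d)$ (Vershynin, 2012, Theorem 5.39). Let $\Pi$ project onto the restriction of $\mathcal N$ to $I$. A net over two spheres of dimension at most $d$ gives $\|\Pi\bar X_I\|\le C\sqrt d$. Hence $|(\mathrm{Id}-\Pi)\bar X_Ib|^2\ge d|b|^2$ if $C_0$ is large. Finally use $W_i>tW_*$. ∎

### A.5 Proof of Theorem 1(iii)

Let $\ell(\theta)=\mathbb E[\theta\bar w]$. Since $t_+=(t+|t|)/2$, the projection of $f_\theta$ onto linear functions of $\bar x$ is $\frac12\langle\ell(\theta),\bar x\rangle$. Therefore
$$V\ge\tfrac14\,\mathbb E_\xi|\ell(\hat\theta)|^2.\tag{10}$$

There are finitely many patterns, and $\Theta$ is even. By (7), for a small fixed $t_0$, some two complementary patterns $A$ and $A^c$ each occur at least $C_0d$ times in $\mathcal E_{t_0}$. We have $\ell=c_A+c_{A^c}$. Lemma 3 therefore gives
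$$f_\theta(x_i)=0\text{ for all }i\in\mathcal E_{t_0}\quad\Longrightarrow\quad|\ell(\theta)|^2\le\frac{8\|\theta\|^2}{t_0dW_*}.\tag{11}$$

Fix $t<\min(t_0,1)$. For $b\in\mathbb R^d$, let $\theta_b$ be the readout in (9) for the sure event, so that $\ell(\theta_b)=b$. Let $y_b\in\mathbb R^n$ equal $f_{\theta_b}(x_i)$ on $\mathcal E_t$ and zero elsewhere.

We can interpolate $y_b$ by adding to $\theta_b$ a correction of degree above $L$. By Section A.2 and (7)–(9), the least-norm interpolator of $y_b$ satisfies
$$\|\hat\theta(y_b)\|^2\lesssim d|b|^2+\sum_{i\notin\mathcal E_t}W_i\langle b,\bar x_i\rangle^2\lesssim t^{1-1/\gamma}dW_*|b|^2,$$
with constants independent of $t$ and $b$. Apply (11) to $\hat\theta(y_b)-\theta_b$. For a small enough fixed $t$, we obtain $|\ell(\hat\theta(y_b))-b|\le|b|/2$ for all $b$.

On the other hand, $|y_b|^2\le C_td|b|^2$, because $|\mathcal E_t|=O(d)$. The linear map $y\mapsto\ell(\hat\theta(y))$ thus has $d$ singular values of at least $(4C_td)^{-1/2}$. Its squared Frobenius norm is $\mathbb E_\xi|\ell(\hat\theta)|^2$, so (10) gives $V\ge1/(16C_t)$. ∎

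### A.6 Proof of Theorem 2(a)

**Lemma 4.** Let $k=1$, and let $I$ be the set of $i\in\mathcal E$ with a given sign of $z_i$. Let $b^\circ$ minimize $\sum_{i\in I}W_i(\xi_i-\langle b,\bar x_i\rangle)^2$, and write the minimum as $\xi^\top S\xi$. Then
$$\mathbb E_\xi|b^\circ|^2\to\gamma-1,\qquad\operatorname{tr}S=O(dW_*),\qquad\|S\|=O(W_*).$$

*Proof.* Condition on the $z_i$. Put $\lambda_i=W_i/W_*$ and $H=(\sum_{i\in I}\lambda_i\bar x_i\bar x_i^\top)^{-1}$, and let $H_i$ be the same matrix with term $i$ omitted.

By (7), at least $3d$ of the $\lambda_i$ exceed a constant. Hence $\|H\|,\|H_i\|\lesssim1/d$. After removal of the $d/4$ largest weights, $H^{-1}$ has trace $O(d^2)$. So at least $d/2$ of its eigenvalues are $O(d)$. It follows that $\tau:=\operatorname{tr}H\asymp1$ and $\operatorname{tr}H^2\asymp1/d$.

Concentration of Gaussian quadratic forms and eigenvalue interlacing give, uniformly in $i$,
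$$\bar x_i^\top H_i\bar x_i=(1+o(1))\tau,\qquad\bar x_i^\top H_i^2\bar x_i=(1+o(1))\operatorname{tr}H^2 .$$
By the Sherman–Morrison formula, $\bar x_i^\top H^2\bar x_i=(1+o(1))\operatorname{tr}H^2/(1+\lambda_i\tau)^2$. Substitute this into the identities
$$\mathbb E_\xi|b^\circ|^2=\sum_i\lambda_i^2\,\bar x_i^\top H^2\bar x_i,\qquad\tau=\sum_i\lambda_i\,\bar x_i^\top H^2\bar x_i,$$
and divide. With $p_i=\lambda_i\tau/(1+\lambda_i\tau)$, we get
$$\mathbb E_\xi|b^\circ|^2=(1+o(1))\frac{\sum_ip_i^2}{\sum_ip_i(1-p_i)}\to\frac{\int_0^\infty(1+y^\gamma)^{-2}dy}{\int_0^\infty y^\gamma(1+y^\gamma)^{-2}dy}=\gamma-1 .$$
The convergence follows from (7), uniformly for $\tau$ in compact subsets of $(0,\infty)$. The last equality is an integration by parts.

Next, $S_{ii}=W_i/(1+\lambda_i\bar x_i^\top H_i\bar x_i)\lesssim\min(W_i,W_*)$, so (7) bounds the trace. Finally, given $\xi$, interpolate it on the $d/2$ points of largest weight by some $b$ with $|b|^2\lesssim|\xi|^2/d$. By (7) and (8), the other points cost $O(W_*|\xi|^2)$. This bounds $\|S\|$. ∎

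For $k=1$ the patterns are $A_\pm=\{\pm u>0\}$. Put $\hat c=(\hat c_+,\hat c_-)$ with $\hat c_\pm=c_{A_\pm}(\hat\theta)$. For $c=(c_+,c_-)$, write $(\bar Xc)_i=\langle c_{\operatorname{sign}z_i},\bar x_i\rangle$ and define
$$J(c)=|\xi-\bar Xc|_W^2,\qquad J_{\mathcal N}(c)=\min_{y\in\mathcal N}|\xi-\bar Xc-y|_W^2 .$$
Let $c^\circ$ minimize $J$. Its two halves are described by Lemma 4. We show that $\hat c$ and $c^\circ$ both nearly minimize $J_{\mathcal N}$.

*The norm of the interpolator.* Start from $\theta^\circ=\theta_{c_+^\circ,A_+}+\theta_{c_-^\circ,A_-}$, which has $\mathbb E_\xi\|\theta^\circ\|^2=O(d)$. Fit its residuals using degrees above $L$. By (5) and Lemma 3(a), the points of $\mathcal E$ cost at most $(1+o(1))(\sqrt{J(c^\circ)}+\|\theta^\circ\|)^2$. By (8) and (9), the other points cost $o(dW_*)$ on average over $\xi$. Since $\mathbb E_\xi J(c^\circ)=O(dW_*)$,
$$\mathbb E_\xi\|\hat\theta\|^2\le\mathbb E_\xi J(c^\circ)+o(dW_*).\tag{12}$$

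*Comparison of minimizers.* Lemma 3(a) gives $J_{\mathcal N}(\hat c)\le(1+o(1))\|\hat\theta\|^2$. Trivially $J_{\mathcal N}(c^\circ)\le J(c^\circ)$.

The difference $J(c^\circ)-\min J_{\mathcal N}$ is a nonnegative quadratic form in $\xi$. It has rank at most $\dim\mathcal N=o(d)$. It is dominated by $J(c^\circ)$, so its norm is $O(W_*)$ by Lemma 4. Its mean is therefore $o(dW_*)$.

Together with (12), this shows that $J_{\mathcal N}(\hat c)$ and $J_{\mathcal N}(c^\circ)$ both exceed $\min J_{\mathcal N}$ by $o(dW_*)$ in mean. By Lemma 3(b), the Hessian of $J_{\mathcal N}$ is at least a constant times $dW_*I$. Hence $\mathbb E_\xi|\hat c-c^\circ|^2\to0$.

The vectors $c_\pm^\circ$ depend on disjoint noise variables. We conclude that
$$\mathbb E_\xi|\hat c_\pm|^2\to\gamma-1,\qquad\mathbb E_\xi\langle\hat c_+,\hat c_-\rangle\to0.\tag{13}$$
The projection in the theorem is $\frac12\langle\hat c_++\hat c_-,\bar x\rangle$, and the claim follows. ∎

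### A.7 Proof of Theorem 2(b)

Let $b=\sqrt\gamma$. In this section we expand in harmonics of $w_0$ on the full sphere $S^d$. Thus $x=s\sqrt{d+1}\,\omega$ and $\zeta=z/s$, and the coefficient of degree $j$ is $s\,h_j(ab\zeta)$. Quantities linear in $\xi$ are measured in root mean square over $\xi$.

*Degrees zero and one.* We have $h_0(t)-h_0(-t)=t$ and $h_1(t)+h_1(-t)=1$. So $\chi(x)=s[h_0(b\zeta)-b\zeta h_1(b\zeta)]$ is even in $\zeta$. The degrees at most one of $\hat\theta$ produce the function
$$f_{\rm lo}(x)=\sum_\pm h_1(\pm b\zeta)\big(\langle\hat c_\pm,\bar x\rangle+t_\pm z\big)+t_0\chi(x),$$
where $(t_\pm,\hat c_\pm)=\mathbb E[\hat\theta\,w\,\mathbf 1\{a=\pm1\}]$ and $t_0=\mathbb E\hat\theta$. The $\hat c_\pm$ are those of (13). Put $\Xi=|t_+|+|t_-|+|t_0|$. We show that $\Xi$ and the higher degrees are negligible.

*The Gram matrix of the higher degrees.* Let $\mathbf T$ be the Gram matrix of the degrees $j\ge2$, with diagonal $D$. As in Section A.2, $D_i\asymp1/W_i\asymp m(b|\zeta_i|)$. For $0\le t\lesssim\sqrt{\log n}$ and fixed $j\ge2$, Gaussian tail integration gives
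$$|h_j(\pm t)|\lesssim(1+t)^{j+1}m(t),\qquad h_0(-t)+th_1(-t)=\mathbb E[(T-t)_+(1+tT)]\asymp e^{-t^2/2}.\tag{14}$$

For $2\le j\le L$, let $\mathbf P_j=(P_j(\langle\omega_i,\omega_l\rangle))_{i,l\le n}$. This is the Gram matrix of independent unit vectors, isotropic up to scale, in dimension $B_j\ge n$. For such vectors, Theorem 5.62 of Vershynin (2012) states that
$$\mathbb E\|\mathbf P_j-I\|\lesssim\Big(\log n\cdot\mathbb E\max_i\sum_{l\ne i}(\mathbf P_j)_{il}^2\Big)^{1/2}.$$
By (2) and $\alpha<2$, the right side is at most $d^{-c}$. Use (14) and Schur's inequality for these degrees. For the degrees above $L$, use (2) and $D_i\ge n^{-C}$, with $L$ large. The result is
$$\mathbf T=D+DMD,\qquad\|M\|=o(1).$$

Let $q=\mathbf K^{-1}\xi$ and $\varrho=Dq$. Interpolation means that
$$\xi-f_{\rm lo}(X)=\mathbf Tq=(I+DM)\varrho.\tag{15}$$
By (13), it follows that $|\varrho|\lesssim\sqrt n\,(1+\Xi)$.

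*The coefficients $t_\pm$.* Since $\mathbf T\preceq2D$, (12) gives
$$|D^{-1/2}\mathbf Tq|^2\le2q^\top\mathbf Tq\le2\|\hat\theta\|^2=O(dW_*).$$
So the restriction of (15) to $\mathcal E_1$ has norm $O(\sqrt d)$. Each sign of $z$ occurs $\asymp d$ times in $\mathcal E_1$. There $|z_i|\asymp\sqrt{\log n}$, while $\chi(x_i)$ and $h_1(-b|\zeta_i|)$ are at most $n^{-c}$. The noise and the terms in $\hat c_\pm$ have norm $O(\sqrt d)$ on $\mathcal E_1$. Therefore
$$|t_\pm|\lesssim(1+\Xi)/\sqrt{\log n}.$$

*The coefficient $t_0$.* We have $\chi=f_{\theta_\chi}$ for $\theta_\chi=1-(d+1)ab\langle w_0,\beta\rangle$. Hence
$$\sum_iq_i\chi(x_i)=\mathbb E[\hat\theta\theta_\chi]=t_0-(d+1)b\,(t_+-t_--bt_0)=O(d\,\Xi).$$
Put $\pi_i=\chi(x_i)/D_i$, so that the left side is $\langle\pi,\varrho\rangle$. By (14), $|\pi|^2=O(n)$ and $\sum_i\pi_i\chi(x_i)\gtrsim n$. The $\pi_i$ and $\zeta_i$ depend only on $z_i$ and $|\bar x_i|$. So $\sum_i\pi_ih_1(\pm b\zeta_i)\bar x_i$ has conditional mean square $O(nd)=o(n^2)$.

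Taking the inner product of (15) with $\pi$ now gives
$$|t_0|\lesssim|t_+|+|t_-|+o(1)(1+\Xi).$$
Combining this with the bound on $t_\pm$ yields $\Xi=o(1)$, and then $|\varrho|^2=O(n)$.

*The higher degrees at a test point.* For $2\le j\le L$, (14) and Schur's inequality show that the degree-$j$ part of $\hat\theta$ has squared norm at most $(\log n)^C|\varrho|^2$. Since $|h_j|\le1$, its function has squared $L^2$ norm $O(n(\log n)^C/B_j)=o(1)$. The degrees above $L$ produce the function $\sum_iq_iK^{\rm hi}(x_i,\cdot)$. By (2) and $|q|\le n^C$, its $L^2$ norm is $o(1)$ for large $L$.

Only $\sum_\pm h_1(\pm b\zeta)\langle\hat c_\pm,\bar x\rangle$ remains. Since $h_1\to\Phi$, (13) gives
$$V\to2(\gamma-1)\,\mathbb E\,\Phi(bG)^2 .$$
The last expectation is the probability that two standard normal variables with correlation $\gamma/(1+\gamma)$ are both positive. It equals $\frac14+\frac1{2\pi}\arcsin\frac\gamma{1+\gamma}$. ∎

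### A.8 Proof of Corollary 1

*(a).* The initial network is zero, because $a$ is centred and independent of $w_0$. Write $w_0=(t,\sqrt{1-t^2}\,g)$. The update is $\eta a$ times
$$\tfrac\mu2\beta+\tfrac12\mathbb E_x\big[f^\star(x)\operatorname{sign}\langle w_0,x\rangle\,x\big].$$
The second term lies in the span of $\beta$ and $(0,g)$, with coefficients depending only on $t$. It vanishes at $t=0$ because $f^\star$ is centred. The signs of $\langle w_0,x\rangle$ and $\langle g,\bar x\rangle$ differ with probability $O(|t|)$. By Hölder's inequality, the second term therefore has norm $O(|t|^{1/4})$.

Outside an event of probability $d^{-\omega(1)}$, we have $|t|\le d^{-1/4}$ and $|a|\le d^{1/100}$. Assumption 1 thus holds with $r=1$ and $u=\eta\mu a/2$. Apply Theorems 1(ii) and 2(a).

*(b).* Suppose that $w=w_0+ab_t\beta$ after $t$ steps, with $b_0=0$. The law of $(a,w)$ is invariant under a joint change of sign, so the network equals $\frac12\mathbb E[a\langle w,x\rangle]=b_tz/2$. Also $\mathbb E_x[z\,\mathbf 1\{\langle w,x\rangle>0\}\,x]=\beta/2$ for every $w\ne0$. The form of $w$ is therefore preserved, and
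$$b_{t+1}=b_t+\tfrac\eta2\big(\mu-\tfrac12b_t\big),\qquad\text{so}\qquad b_t=2\mu\big(1-(1-\eta/4)^t\big).$$
Theorems 1(ii) and 2(b) give $V\to V_\infty(b_t^2)$.

By the same symmetry, $f^\star=f_{\theta^\star}$ for $\theta^\star=2\mu\langle w,\beta\rangle/\mathbb E\langle w,\beta\rangle^2$. This readout has $\|\theta^\star\|^2=O(d)$, so $B\to0$ by Proposition 2(a). ∎
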